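# Separability with Outliers: Faster Relative Approximation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ red and blue points in fixed dimension $d$, we compute a hyperplane that misclassifies at most $1+\varepsilon$ times as many points as the best one. For $d\le 3$ our randomized algorithm takes time $O(n\log\frac1\varepsilon+\varepsilon^{-d}\operatorname{polylog}\frac1\varepsilon)$. For larger $d$ there is one more term, roughly $(n/\varepsilon^{d-1})^{1-1/(\lfloor d/2\rfloor+1)}$. This improves the $O(n(\varepsilon^{-2}\log n)^{d+1})$ bound of Har-Peled and Koltun, and extends to spheres. Under the Hitting Set conjecture, we show that an additional term of this kind is unavoidable when $d$ is large.

## 1 Introduction

Let $\mathcal R$ and $\mathcal B$ be multisets of *red* and *blue* points in $\mathbb R^d$, with $n$ points in total, where $d\ge2$ is constant. A *separator* $f$ is a hyperplane or a sphere. Its *inside* is the open halfspace lexicographically below it, or the open ball that it bounds. The other component of $\mathbb R^d\setminus f$ is its *outside*. The set $\mathcal O_f$ of *outliers* consists of the red points inside $f$ and the blue points outside $f$. The *combinatorial measure* of $f$ is $|\mathcal O_f|$, and $k$ denotes its minimum over the chosen type of separator. In the language of learning, $k$ is the least number of training errors of a linear or spherical classifier.

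Har-Peled and Koltun [12] find an optimal hyperplane in time $O(nk^{d+1}\log k)$, and one with at most $(1+\varepsilon)k$ outliers in time $O(n(\varepsilon^{-2}\log n)^{d+1})$. For spheres both exponents grow by one. The exact bound rests on Matoušek's algorithm for linear programming with violations [17], which can be accelerated by range searching. Chan [6] obtained $O((n+k^2)\log n)$ in the plane and roughly $n+k^{11/4}n^{1/4}$ in three dimensions.

The approximate bound rests on the method of Aronov and Har-Peled [3], who sample the input until the optimum is $O(\varepsilon^{-2}\log n)$ and then solve the sample exactly. A term $k^d$ in the exact algorithm thus becomes about $\varepsilon^{-2d}$. In the plane this gives roughly $n+\varepsilon^{-4}$, and the smaller samples of [13] would lower the exponent only to $8/3$.

Matheny and Phillips [15] achieve time $O(n+\varepsilon^{-d}\log^4\frac1\varepsilon)$, and Munteanu, Omlor and Phillips [18] give a matching conditional lower bound. That algorithm has *additive* error $\varepsilon n$. Forcing its error down to $\varepsilon k$ costs about $(n/\varepsilon k)^d$, which is large precisely when the two sets are almost separable.

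To state our bounds, fix an arbitrarily small $\delta>0$ and put

$$t=2+\min\{k,1/\varepsilon\},\qquad \beta_d=1-\frac1{\lfloor d/2\rfloor+1},$$

$$T_d(n,t)=n\log t+t^d\log^{O(1)}t+\big(nt^{d-1}\big)^{\beta_d+\delta}.$$

We prove the following.

- A hyperplane with at most $(1+\varepsilon)k$ outliers can be found in time $O(T_d(n,t))$. For $d\le3$ this is $O(n\log t+t^d\log^{O(1)}t)$, so relative error costs the same as additive error, up to logarithmic factors in $1/\varepsilon$.
- A sphere with at most $(1+\varepsilon)k$ outliers can be found in time $O(T_{d+1}(n,t))$. For circles this is $O(n\log t+t^3\log^{O(1)}t)$.
- Assume the Hitting Set conjecture, and fix any $\gamma>0$ and $C$. For all large $d$, the hyperplane problem cannot be solved in time $O(nt^{(1-\gamma)d}+t^{Cd})$. Hence the third term of $T_d$ cannot be dropped, and its exponent must tend to $1$ as $d$ grows.
- Deterministic algebraic computation trees need $\Omega(n\log t)$ steps, already in the plane.

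The algorithms are Monte Carlo. They allow $\varepsilon=0$, which gives exact algorithms with $t=k+2$, but our main concern is the dependence on $\varepsilon$.

The algorithm generates candidate solutions at a sequence of accuracies, so that the candidates lie on about $t^{d-1}$ lines in parameter space. This step is an approximate form of the classical device of making a violated constraint tight [10, 20]. Each candidate is then evaluated relative to a nearby coarser one. Telescoping estimates of this kind appear in [15], along a hierarchy of cuttings of the whole space. We build no such hierarchy. Instead we use the fact that optimality forces the good candidates to be close to each other, and we match them by the bit-sampling hash of Indyk and Motwani [14]. The conditional lower bound combines a selection gadget with an embedding due to Saha, Xu and Ye [19].

## 2 The Combinatorial Measure

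Our algorithms run on a real RAM with biased coins. Hidden constants depend on $d$ and $\delta$. We do not assume general position.

### 2.1 Hyperplane Separators

**Theorem 2.1** *Given $n$ red and blue points in $\mathbb R^d$ and $0\le\varepsilon\le1$, a randomized algorithm finds, with probability at least $4/5$, a hyperplane $f$ with $|\mathcal O_f|\le(1+\varepsilon)k$ within time $O(T_d(n,t))$.*

*Proof:* Write the inside of a hyperplane as $\{p: a_0+\sum_\ell a_\ell p_\ell<0\}$, where the last nonzero coefficient among $a_1,\dots,a_d$ equals $1$. There are $d$ choices for its position. For each choice, at most $d$ coefficients are unknown, and each input point imposes a non-strict linear inequality that fails exactly when the point is an outlier. Adding unused variables, we get $d$ systems of $n$ such *constraints* in $\mathbb R^d$.

Consider one system $H$. Let $V(x)$ be the set of constraints violated by $x$, let $D(x)=|V(x)|$ be the *depth* of $x$, and let $k_H=\min_xD(x)$. A *sample of rate $p$* includes each constraint independently with probability $\min\{p,1\}$.

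For a flat $F$ and $G\subseteq H$, the *anchor* $a(F,G)$ is the point of least norm in $F$ that satisfies $G$. If there is no such point, the anchor is $\bot$, and we set $V(\bot)=\emptyset$. An anchor can be computed in linear time [8]. By Helly's theorem, $G$ has a subset of at most $d+1$ constraints with the same anchor, which we call a *basis*. The next lemma is the standard sampling lemma [10, 11].

**Lemma 2.2** *For a fixed flat $F$ and a sample $G$ of rate $p\le1$, we have $\mathbf E\,D(a(F,G))\le(d+1)/p$.*

*Proof:* Let $E_h$ be the event that $a(F,G\setminus\{h\})$ violates $h$. It is independent of the event $h\in G$. If both occur, then $h$ belongs to every basis of $G$. Hence $p\sum_h\Pr[E_h]\le d+1$. Finally, $h\in V(a(F,G))$ implies $E_h$. ∎

**Lemma 2.3** *Let $c_0=6400(d+1)$. With probability at least $9/10$, a point $x_0$ with $D(x_0)\le c_0k_H$ can be found in time $O(n)$.*

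*Proof:* Let $G_0=H$, and obtain $G_{i+1}$ by keeping each member of $G_i$ with probability $1/2$. Return $a(\mathbb R^d,G_i)$ for the first feasible $G_i$. The expected time is $O(n)$, so a suitable linear time limit is exceeded with probability at most $1/20$. In that case return the origin.

The case $k_H=0$ is clear. Otherwise choose $i_0$ with $40k_H\le2^{i_0}<80k_H$. With probability at least $39/40$, the set $G_{i_0}$ misses the constraints violated by a fixed optimal point, and is therefore feasible. By Lemma 2.2, the anchors of $G_0,\dots,G_{i_0}$ have expected total depth at most $160(d+1)k_H$. This total exceeds $c_0k_H$ with probability at most $1/40$. ∎

Apply Lemma 2.3 to each system and compute $\kappa=D(x_0)$. If some $\kappa$ is zero, we are done. Otherwise let $\kappa_{\min}\ge k$ be the least value, and discard the systems with $\kappa>c_0\kappa_{\min}$. To each remaining system apply Theorem 3.1 below, with $\tau=2+\min\{\kappa,c_0/\varepsilon\}$. Count the outliers of the resulting hyperplanes and return the best.

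Fix a system with $k_H=k$. With probability at least $4/5$, both steps succeed on it. Then its value of $\kappa$ is at most $c_0k$, so it is not discarded. Every remaining system has $\kappa\le c_0^2k$, and hence $\tau=O(t)$. The returned hyperplane exceeds the optimum by an integer smaller than $\kappa/\tau\le\max\{1,\varepsilon k\}$, and thus by at most $\varepsilon k$. ∎

**Remark:** For $d\le3$ we have $\beta_d=1/2$ and $nt^{d-1}\le\max\{n,t^d\}^{5/3}$, so the third term of $T_d$ is absorbed once $\delta\le1/10$. In any dimension, the failure probability drops to $2^{-\Omega(r)}$ if we interleave $r$ runs, stop when half have finished, and keep the best answer.

### 2.2 Sphere Separators

**Theorem 2.4** *Theorem 2.1 holds for sphere separators in $\mathbb R^d$, with running time $O(T_{d+1}(n,t))$.*

*Proof:* We use the usual lifting, as in [12]. Take variables $(c,w)\in\mathbb R^{d+1}$, and require $\|p\|^2-2c\cdot p+w$ to be nonnegative for red $p$ and nonpositive for blue $p$. When $\|c\|^2>w$, the violated constraints are the outliers of the sphere with center $c$ and squared radius $\|c\|^2-w$. Every sphere arises in this way.

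When $\|c\|^2\le w$, every blue point other than $c$ violates its constraint. A sphere through $c$, small enough to have no input point inside, then does at least as well, and can be found in linear time. It remains to apply the preceding proof to this one system. ∎

## 3 Refining a Rough Solution

**Theorem 3.1** *Let $H$ be a system of $n$ constraints in $\mathbb R^d$, $d\ge2$. Given a point $x_0$ of depth $\kappa\ge1$ and a number $\tau\ge2$, we can compute in time $O(T_d(n,\tau))$ a point whose depth is less than $k_H+\kappa/\tau$ with probability at least $9/10$.*

The proof occupies this section. Let $c_1$ be a sufficiently large integer depending on $d$. Let $J$ be the least positive integer with $2^J>\tau(c_1J)^3$, and put

$$L=c_1J,\qquad \Delta_i=\kappa/2^i,\qquad \sigma=\Delta_J .$$

Then $L=O(\log\tau)$, $2^J=O(\tau\log^3\tau)$, and $L^3\sigma<\kappa/\tau$. In probability estimates, hidden constants do not depend on $c_1$.

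For the analysis, fix an optimal point $x^*$ and define

$$e(x)=|V(x)\setminus V(x^*)|,\qquad \rho(x,y)=|V(x)\,\triangle\,V(y)|.$$

Since $D(x)\ge D(x^*)$, we have $|V(x^*)\setminus V(x)|\le e(x)$. Therefore

$$D(x)\le k_H+e(x),\qquad \rho(x,y)\le2e(x)+2e(y).\tag{1}$$

For $1\le i\le J$ and $1\le j\le d$, draw the following independent samples of $H$:

- $A_j$ of rate $1/(L\kappa)$, used for anchors;
- $B_{i,j}$ of rate $L/\Delta_i$, used for branching;
- $S_i$ of rate $p_i=\min\{1,\Delta_i/\sigma^2\}$, used for counting;
- $U_i$ of rate $1/(L\Delta_i)$, used for matching.

### 3.1 Generating Candidates

For each *scale* $i=1,\dots,J$ we build a tree of flats with root $\mathbb R^d$. Put $M_i=L^42^i$. At a node $F$ of dimension $j\ge1$, compute $a=a(F,A_j)$. If $a=\bot$ or $|V(a)\cap B_{i,j}|>M_i$, the node has no children. Otherwise its children are

- one arbitrary $(j-1)$-dimensional subflat of $F$ through $a$, and
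- the nonempty sets $F\cap\partial h$ for $h\in V(a)\cap B_{i,j}$, where $\partial h$ is the set on which $h$ holds with equality.

Children of the second kind avoid $a$, so they too have dimension $j-1$.

The nodes of dimension zero are the *candidates* of scale $i$, and they form a multiset $Y_i$. Since $L^3<2^J$, we have $|Y_i|\le(M_i+1)^d\le2^{4dJ}$. The parent of a candidate $y$ is a line, whose anchor we denote by $a_y$. Call $y\in Y_i$ *good* if $e(y)\le d\Delta_i$ and $D(a_y)\le L^2\kappa$.

**Lemma 3.2** *For each $i$, the set $Y_i$ contains a good candidate with probability $1-O(1/L)$.*

*Proof:* We follow a path $F_d,\dots,F_0$ in the tree, together with points $z_j\in F_j$ such that $e(z_j)\le(d-j)\Delta_i$. The pair $(F_j,z_j)$ will depend only on the samples $A_{j'}$ and $B_{i,j'}$ with $j'>j$. Start with $F_d=\mathbb R^d$ and $z_d=x^*$.

Suppose that $(F_j,z_j)$ is given, $j\ge1$, and let $a=a(F_j,A_j)$. Three things can go wrong before we branch.

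1. We may have $a=\bot$. This requires $A_j$ to meet $V(z_j)$. Since $D(z_j)\le(d+1)\kappa$, the probability is at most $(d+1)/L$.
2. We may have $D(a)>L^2\kappa$. By Lemma 2.2, the probability is at most $(d+1)/L$.
3. Otherwise $\mathbf E|V(a)\cap B_{i,j}|\le L^32^i$, and this set has more than $M_i$ members with probability at most $1/L$.

Assume that none of these happens, and let $W=V(a)\setminus V(z_j)$. If $|W|\le\Delta_i$, take $z_{j-1}=a$ and pass to the child through $a$.

Otherwise, each $h\in W$ is tight at exactly one point $z_h$ of the segment from $z_j$ to $a$. Order $W$ by the distance of $z_h$ from $z_j$, breaking ties by index. With probability at least $1-e^{-L}$, the sample $B_{i,j}$ contains one of the first $\lfloor\Delta_i\rfloor+1$ members of $W$, say $h$. Take $z_{j-1}=z_h$ and $F_{j-1}=F_j\cap\partial h$. A constraint violated by $z_h$ but not by $z_j$ belongs to $W$ and precedes $h$. So there are at most $\Delta_i$ such constraints.

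In both cases $e(z_{j-1})\le e(z_j)+\Delta_i$. After $d$ steps we reach a good candidate. ∎

### 3.2 Estimating Depths

Estimating a depth directly to within $\kappa/\tau$ involves about $\tau^2$ sampled violations. Doing so on each of $\tau^{d-1}$ lines would be too slow. We estimate differences between nearby candidates instead, so that the dense samples are needed only at the coarse scales.

Give each $h\in H$ an independent random $L$-bit label. Let $\operatorname{sig}_i(x)$ be the exclusive or of the labels in $V(x)\cap U_i$, and let $D_i(x)=|V(x)\cap S_i|/p_i$.

Put $s_i=L^32^{2J-i}$. Call $y\in Y_i$ *light* if

$$|(V(y)\cup V(a_y))\cap X|\le s_i\quad\text{for all }X\in\{S_i,U_i,S_{i+1},U_{i+1}\},$$

where samples of index $J+1$ are omitted.

Set $Y_0=\{x_0\}$, declare $x_0$ *linked*, and put $\widehat D(x_0)=\kappa$. For $i=1,\dots,J$, a light candidate $y\in Y_i$ is linked if some linked $y'\in Y_{i-1}$ has $\operatorname{sig}_i(y')=\operatorname{sig}_i(y)$. In that case choose any such $y'$ and put

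$$\widehat D(y)=\widehat D(y')+D_i(y)-D_i(y').$$

The algorithm returns a linked candidate of scale $J$ that minimizes $\widehat D$. If there is none, or if the time limit is exceeded, it returns $x_0$.

**Lemma 3.3** *With probability at least $19/20$, both of the following hold.*

*(a) Every linked candidate $y$ satisfies $|\widehat D(y)-D(y)|\le JL^2\sigma$.*

*(b) Some good candidate of scale $J$ is linked.*

*Proof:* Condition on the samples $A_j$ and $B_{i,j}$. This fixes all the sets $Y_i$ and leaves the other samples and the labels independent.

(a) Consider any pair $(y,y')\in Y_i\times Y_{i-1}$. Suppose first that $\rho(y,y')>L^2\Delta_i$. Then $U_i$ misses $V(y)\triangle V(y')$ with probability at most $e^{-L}$. If it does not, the two signatures agree with probability $2^{-L}$. Altogether they agree with probability at most $2^{1-L}$.

Now suppose that $\rho(y,y')\le L^2\Delta_i$, and consider the error

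$$\big(D_i(y)-D_i(y')\big)-\big(D(y)-D(y')\big).$$

It vanishes if $p_i=1$. Otherwise it is a sum of $\rho(y,y')$ independent variables of mean zero. Each has absolute value at most $1/p_i=\sigma^2/\Delta_i\le\sigma$, and the total variance is at most $\rho(y,y')/p_i\le L^2\sigma^2$. By Bernstein's inequality, the error exceeds $L^2\sigma$ in absolute value with probability at most $2e^{-3L^2/8}\le2^{1-L}$.

There are at most $J2^{8dJ}$ pairs. So, except with probability $J2^{8dJ+1-L}\le1/100$, every pair with equal signatures has error at most $L^2\sigma$. This covers all possible choices of links. A chain has at most $J$ links, and (a) follows.

(b) By Lemma 3.2, except with probability $O(J/L)$, we can fix a good candidate $g_i\in Y_i$ for every $i\ge1$. Put $g_0=x_0$, and note that $e(g_0)\le\Delta_0$.

For $i\ge1$, the set $V(g_i)\cup V(a_{g_i})$ has at most $2L^2\kappa$ members. Each sample in the definition of lightness has rate at most $2^{2J-i}/\kappa$. By Markov's inequality, $g_i$ fails to be light with probability at most $8/L$.

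By (1), $\rho(g_i,g_{i-1})\le6d\Delta_i$. Hence $\operatorname{sig}_i(g_i)\ne\operatorname{sig}_i(g_{i-1})$ with probability at most $6d/L$. If none of these failures occurs, induction shows that every $g_i$ is linked. The total failure probability in (b) is $O(J/L)=O(1/c_1)$, which is below $1/100$ for large $c_1$. ∎

When (a) and (b) hold, the selected candidate $y$ satisfies

$$D(y)\le D(g_J)+2JL^2\sigma\le k_H+(d+2JL^2)\sigma\le k_H+L^3\sigma<k_H+\kappa/\tau.\tag{2}$$

### 3.3 The Running Time

We access a sample $X$ through two kinds of queries. A *capped query* $(x,s)$ returns $V(x)\cap X$ if this set has at most $s$ members, and reports overflow otherwise. An *anchor query* $F$ returns $a(F,X)$.

Put $b=\lfloor d/2\rfloor$ and $\beta=\beta_d=b/(b+1)$. We use two known results on reporting the $r$ points, out of $N$ points in $\mathbb R^d$, that lie in a query halfspace.

- **(R1)** After $O(N\log N)$ preprocessing, a query takes time $O(N^{1-1/b}\log^{O(1)}N+r)$. See [7] for $d\le3$ and [16] for $d\ge4$.
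- **(R2)** For $d\ge4$ and $N\le m\le N^b$, after $O(m^{1+\delta})$ preprocessing, a query takes time $O(Nm^{-1/b}\log N+r)$ [2].

The next lemma combines these with known techniques of Chan [4, 5] and Clarkson [10].

**Lemma 3.4** *For $X\subseteq H$, any sequence of $q\ge2$ capped queries can be answered online in total time*

$$O\big(|X|\log q+(nq)^{\beta+\delta}+qn^{\delta}\big),$$

*plus time proportional to the sum of the caps. With probability at least $1-1/(100d)$, the displayed bound also holds for $q$ anchor queries.*

*Proof:* Scale each constraint $c\cdot x+c'\ge0$ so that $c'\in\{-1,0,1\}$. For each value of $c'$, finding the constraints violated by $x$ is a halfspace query on the vectors $c$. A cap is enforced by aborting a query that runs too long. Let $N=|X|$. We ignore the output terms.

- If $N\ge q^{2b}$, split $X$ into groups of size about $q^{2b}$ and use (R1) on each. Preprocessing costs $O(N\log q)$, and each query costs $O(N/q)$.
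- If $q^b\le N<q^{2b}$, use (R1), noting that $qN^{1-1/b}\le(Nq)^\beta$.
- If $N<q^b$, use (R1) when $d\le3$. When $d\ge4$, use (R2) with $m=\min\{(Nq)^\beta,N^b\}$.

Each case gives the stated bound.

For anchor queries, form $X=X^0\supseteq\dots\supseteq X^u$, where $u=\lceil2/\delta\rceil$, by repeated sampling at rate $n^{-\delta/2}$. There are $O(n^d)$ distinct sets $V(x)$. By a union bound and Markov's inequality, the following hold with the required probability: $|X^u|=O(1)$, and every point satisfying $X^{\ell+1}$ violates $O(n^{\delta/2}\log n)$ members of $X^\ell$.

We compute $a(F,X^\ell\cup G)$ recursively, starting with $\ell=0$ and $G=\emptyset$. For $\ell=u$ we compute it directly. For $\ell<u$, let $x=a(F,X^{\ell+1}\cup G)$. If $x=\bot$ or $x$ satisfies $X^\ell$, return $x$. Otherwise add $V(x)\cap X^\ell$ to $G$ and repeat.

Fix a basis of $X^\ell\cup G$. If $x$ satisfies this basis, then $x$ is the desired anchor, by uniqueness of the point of least norm. So each repetition adds a new member of the basis to $G$, and there are at most $d+2$ rounds. The recursion has constant depth. An anchor query therefore needs $O(1)$ reporting queries, each with output $O(n^\delta)$, and $O(n^\delta)$ further time. ∎

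*Proof of Theorem 3.1:* The tree of scale $i$ has $2^{i(d-1)}L^{O(1)}$ nodes of positive dimension. Each is expanded using one anchor query and one query with cap $M_i$.

Consider a line of this tree with anchor $a$, and sort its candidates along each of the two rays from $a$. If $y'$ lies between $a$ and $y$, then

$$V(y')\subseteq V(a)\cup V(y).$$

Hence the light candidates form a prefix of each ray. Binary search finds the last one, $y$, using $O(L)$ queries with cap $s_i$.

For each of the four relevant samples $X$, the list $(V(a)\cup V(y))\cap X$ contains every member of $X$ violated by a candidate of the prefix. Each listed constraint is violated by an interval of these candidates, which we locate by binary search. Prefix sums and prefix exclusive ors now give $D_i$, $D_{i+1}$, $\operatorname{sig}_i$ and $\operatorname{sig}_{i+1}$ at all light candidates of the line. As $M_i\le Ls_i$, this takes $s_iL^{O(1)}$ time. Links are found by sorting the signatures.

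This work, together with the sum of all caps, amounts to

$$\sum_{i=1}^J2^{i(d-1)}\,2^{2J-i}L^{O(1)}\le2^{dJ}L^{O(1)}=\tau^d\log^{O(1)}\tau,$$

where we used $d\ge2$. Drawing the samples and labels, and evaluating $x_0$, takes $O(nL)$ time.

The number of queries is $q=\tau^{d-1}\log^{O(1)}\tau$. All samples of rate at least $1$ equal $H$ and share one data structure. The remaining rates form $O(1)$ geometric sequences, so the total size of the distinct samples is $O(n)$ with probability at least $99/100$. By Lemma 3.4, the remaining cost of the queries is

$$O\big(n\log q+J(nq)^{\beta+\delta}+Jqn^\delta\big).$$

For $\delta\le1/(2d)$ the last term is $O(n+\tau^d)$. Running the construction with $\delta/2$ in place of $\delta$ absorbs the logarithms in the middle term. The total time is thus $O(T_d(n,\tau))$.

The failure probabilities of Lemma 3.3, of the sample sizes, and of the $d$ anchor structures sum to less than $1/10$. The theorem follows from (2). ∎

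## 4 Lower Bounds

The *threshold problem* asks whether some hyperplane has at most $K$ outliers. An approximation algorithm solves it with $\varepsilon=1/(K+1)$, so that $t\le K+3$. An exact algorithm solves it too, if it is stopped after the time allowed for $k\le K$. The bounds below therefore apply to both tasks.

### 4.1 Large Dimension

In the *Hitting Set* problem we are given two lists $P,Q$ of $N$ vectors in $\{0,1\}^{c\log N}$. We must decide whether some $x\in P$ has $x\cdot y\ne0$ for all $y\in Q$. The Hitting Set conjecture [1] states that there is no $\theta>0$ for which this can be done in time $O(N^{2-\theta})$ for every constant $c$. Here and in the next theorem, algorithms run on a word RAM and may have bounded error.

**Theorem 4.1** *Assume the Hitting Set conjecture, and fix $0<\gamma\le1$ and $C\ge1$. For every sufficiently large constant $d$, the threshold problem in $\mathbb R^d$ cannot be solved in time $O(nK^{(1-\gamma)d}+K^{Cd})$, even for rational coordinates with $O(\log n)$ bits.*

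*Proof:* The main step is to show that a few outliers suffice to select one point from a long, arbitrary list.

**Lemma 4.2** *Fix integers $j,s\ge1$. Let $Z$ be a set of $m$ points in $\mathbb R^j$, and let $H'$ be a system of $n'$ constraints in $\mathbb R^j$. In $O(m+n')$ operations we can build a threshold instance in $\mathbb R^{j+s+1}$, with $O(m+n')$ points and $K=O(m^{1/s})$, whose answer is positive if and only if some point of $Z$ satisfies $H'$. Logarithmic bit lengths are preserved.*

*Proof: Step 1: a distorted grid.* Let $r$ be least with $\binom rs\ge m$. Let $I$ be the set of vectors of $s+1$ positive integers with sum $r+1$. Then $|I|=\binom rs=O(m)$ and $r=O(m^{1/s})$. Put

$$\eta=\frac1{4(s+1)r^3},\qquad \xi(u)=u+\eta u^2,\qquad K=(s+1)(r-1),$$

and apply $\xi$ to vectors coordinatewise.

On variables $x\in\mathbb R^{s+1}$, impose $x_i\le\xi(u)$ and $x_i\ge\xi(u)$ for all $i$ and all $u\in\{1,\dots,r\}$. Every point violates at least $K$ of these constraints. Equality holds exactly at the points $\xi(a)$ with $a\in\{1,\dots,r\}^{s+1}$. Consequently a point of depth at most $K$ must satisfy every constraint that we add from now on.

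Add $r+1\le\sum_ix_i\le r+\frac32$. Since $0<\eta\|a\|^2\le\frac14$, the points of depth at most $K$ are now exactly the points $\xi(a)$ with $a\in I$.

*Step 2: attaching $Z$.* For $a\in I$, define the affine function

$$G_a(x)=\sum_i\Big(\frac1\eta-2a_i\Big)\big(x_i-\xi(a_i)\big).$$

For $a'\in I$, the identity $\sum a'_i=\sum a_i$ gives

$$G_a(\xi(a'))=\|a-a'\|^2-2\eta\sum_ia_i\big(a_i'^2-a_i^2\big).$$

The last term has absolute value at most $\frac12$. Distinct members of $I$ have squared distance at least $2$. So $G_a(\xi(a'))$ is zero for $a'=a$ and at least $1$ otherwise.

Choose a surjection $a\mapsto z^a$ from $I$ onto $Z$, and let $\Gamma$ be the $\ell_\infty$-diameter of $Z$. Introduce variables $z\in\mathbb R^j$ and the constraints

$$\pm(z_\ell-z^a_\ell)\le\Gamma\,G_a(x)\qquad(a\in I,\ 1\le\ell\le j).$$

At $x=\xi(a)$, these all hold if and only if $z=z^a$. Finally impose $H'$ on $z$. The resulting system has a point of depth at most $K$ if and only if some point of $Z$ satisfies $H'$.

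*Step 3: passing to colored points.* Rename the variables $v_1,\dots,v_d$, where $d=j+s+1$. We may assume that no constraint is constant. All points of depth at most $K$ lie in a known box. Add $K+1$ copies of each of its $2d$ defining constraints.

Substitute $v_\ell+\Lambda^\ell v_d$ for $v_\ell$, for all $\ell<d$. The coefficient of $v_d$ in each constraint becomes a nonzero polynomial in $\Lambda$. Cauchy's root bound gives, in linear time, a value of $\Lambda$ at which none of them vanishes. Each constraint can then be written as

$$p_d\ge\sum_{\ell<d}p_\ell v_\ell+v_d\qquad\text{or}\qquad p_d\le\sum_{\ell<d}p_\ell v_\ell+v_d$$

for some $p\in\mathbb R^d$. Color $p$ red in the first case and blue in the second.

The outliers of the nonvertical hyperplane with coefficients $v$ are exactly the constraints violated by $v$. The outliers of a vertical hyperplane are the constraints, written as $c\cdot v+c'\ge0$, that have $c\cdot v_0<0$ for a certain vector $v_0\ne0$. These include $K+1$ copies of a box constraint. So vertical hyperplanes do not affect the answer. ∎

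We next recall Lemma 3.1 of Saha, Xu and Ye [19]. There are absolute constants $c_2,w,\lambda_0$ with the following property. For integers $\mu\ge1$ and $\lambda\ge\lambda_0$, let $R=\lceil\lambda^{c_2\mu\sqrt\lambda}\rceil$. Then there are maps $\varphi,\psi:\{0,1\}^\mu\to\{0,\dots,R-1\}^w$ and a set $W_0\subseteq\{0,\dots,R\}$ such that, for Boolean vectors $x,y$ consisting of $\lambda$ blocks $x_i,y_i$ of $\mu$ bits, the sum $\sum_i\varphi(x_i)\cdot\psi(y_i)$ is at most $R$, and it lies in $W_0$ exactly when $x\cdot y=0$.

The Chinese remainder technique, as in [9], turns this into the form we need.

**Lemma 4.3** *For all constants $c,\theta>0$ there is a constant $j$ with the following property. From a Hitting Set instance $(P,Q)$ we can compute, in time $O(N^{1+\theta})$, points $z(x)\in\mathbb Z^j$ for $x\in P$ and a system $H'$ of $O(N^{1+\theta})$ constraints, all with $O(\log N)$-bit entries, such that $z(x)$ satisfies $H'$ exactly when $x\cdot y\ne0$ for all $y\in Q$.*

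*Proof:* Let $\lambda$ be a large constant, and let $\mu=\lfloor\frac12\log_2\log_2N\rfloor$. Exhaustive search finds $\varphi,\psi,W_0$ in time $2^{O(\mu2^\mu)}=N^{o(1)}$.

Split the coordinates into $g=\lceil c\log N/(\mu\lambda)\rceil$ groups of $\mu\lambda$ bits, padding with zeros. Let $\pi_1,\dots,\pi_g$ be the first $g$ primes above $R$, and let $\Pi$ be their product. Each is at most $(R+g)^2$. Thus, for large $N$,

$$\log\Pi=O\big(c\log N\cdot\lambda^{-1/2}\log\lambda\big),$$

with an absolute hidden constant. Choose $\lambda$ so that $\Pi\le N^{\theta/4}$.

Let $u(x)\in\{0,\dots,\Pi-1\}^{w\lambda}$ be congruent, modulo each $\pi_\ell$, to the blockwise $\varphi$-image of the $\ell$th group of $x$. Define $v(y)$ in the same way using $\psi$. Let $W$ consist of the integers in $[0,w\lambda\Pi^2]$ whose residues modulo all the $\pi_\ell$ lie in $W_0$. Then $x\cdot y=0$ if and only if $u(x)\cdot v(y)\in W$.

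Take $z(x)=(u(x),u(x)\otimes u(x))$. Let $H'$ consist of the conditions $(u\cdot v(y)-\omega)^2\ge1$ for $y\in Q$ and $\omega\in W$. These are linear in $(u,u\otimes u)$. ∎

Suppose now that the stated running time is attainable for infinitely many $d$. Put $\theta=\gamma/(8C)$. Given $c$, take $j$ from Lemma 4.3. Choose one of these dimensions $d$ so large that $s=d-j-1$ is positive and $d/s\le1+\gamma/2$.

Split the points $z(x)$ into groups of size at most $m=\lceil N^{1/(2C)}\rceil$, and apply Lemma 4.2 to each of the $O(N/m)$ groups together with $H'$. Since $K^d=O(m^{1+\gamma/2})$, each instance is solved in time

$$O\big(N^{1+\theta}m^{1-\gamma/2}+m^{2C}\big).$$

Repeat each call $O(\log N)$ times to control the error. Up to logarithmic factors, the total time is $N^{2+\theta}m^{-\gamma/2}\le N^{2-\theta}$. As $\theta$ does not depend on $c$, this contradicts the conjecture. ∎

### 4.2 The Plane

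**Theorem 4.4** *Let $r$ be sufficiently large, $K=2(r-1)$, and $n\ge(r+1)^2$. A deterministic algebraic computation tree that solves the threshold problem for $O(n)$ points in the plane has height $\Omega(n\log K)$.*

*Proof:* Use Step 1 of Lemma 4.2 with $s=1$. The points of depth at most $K$ are $x=(\xi(u),\xi(r+1-u))$ for $u=1,\dots,r$. At these points,

$$x_1-x_2=(1+\eta(r+1))(2u-r-1),\qquad u^2=(x_1-u)/\eta .$$

So $u$ and $u^2$ are affine functions of $x$. Given $y\in[0,r+1]^n$, add the linear constraints expressing $(u-y_\ell)^2\ge\frac19$ for all $\ell$, and apply Step 3. With $O(n)$ extra operations, the tree then decides membership in the compact set

$$E=\bigcup_{u=1}^r\Big([0,r+1]\setminus\big(u-\tfrac13,u+\tfrac13\big)\Big)^n .$$

Any $i$ of these $r$ sets intersect in $(i+1)^n$ disjoint closed boxes. The Euler characteristic of $E$ is therefore

$$\chi(E)=\sum_{i=1}^r(-1)^{i+1}\binom ri(i+1)^n,$$

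and $|\chi(E)|\ge(r+1)^n-2^rr^n\ge\frac12(r+1)^n$. Yao [21] proved that deciding membership in a compact semialgebraic set $E\subseteq\mathbb R^n$ requires height $\Omega(\log|\chi(E)|)-O(n)$. The theorem follows. ∎

**Remark:** Evidence for the remaining term $t^d$ is already in [18]. If $\mathcal R=\mathcal B=S$, then $|\mathcal O_f|=|S\setminus f|$, so the optimum reveals whether $d+1$ points of $S$ lie on a hyperplane. Replacing $t^d$ by $t^{d-\gamma}$ in $T_d$ would solve this problem with an exponent below $d$, contrary to the real-RAM affine degeneracy conjecture stated there.

## 5 Discussion and Open Problems

Each of the three terms of $T_d$ is supported by a lower bound, but in a different model, and gaps remain. Theorem 4.1 applies only in large dimension. Is time $O(n\log t+t^4\log^{O(1)}t)$ possible for $d=4$? This would also cover spheres in $\mathbb R^3$. The exponent $\beta_d$ enters our algorithm only through Lemma 3.4.

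Theorem 4.4 concerns deterministic trees, whereas our algorithm is randomized. Can the algorithm be derandomized, or the lower bound extended to randomized trees?

Finally, we have treated only the combinatorial measure. It would be interesting to know whether linking candidates across scales also helps for the $\mathcal L_1$ and $\mathcal L_2$ measures of [12].
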